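# On the Polynomial Convergence of One-Dimensional SVGD in KL divergence via Cross-ratio distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) is designed to minimize the Kullback–Leibler (KL) divergence. For a fixed smooth bounded kernel, however, the available KL rates require either an initialization close to the target or a condition on the trajectory. We remove both requirements on the real line. For smooth log-Sobolev targets and Matérn kernels of order $3/2$ or $5/2$ with any bandwidth, infinite-particle SVGD with a constant step size converges in KL divergence from every initialization of finite divergence. Under mild regularity of the initialization, the last iterate converges at a polynomial rate. The same proof covers finitely many particles and gives a KL error that is polynomially small in their number. The main tool is the cross-ratio distortion of the transport map. We also show that no bounded kernel gives a rate faster than polynomial, even for Gaussian targets and initializations.

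## 1 Introduction

Bayesian computation often requires samples from a density known only up to normalization. *Stein variational gradient descent* (SVGD; Liu & Wang, 2016) produces them by moving particles in the direction of steepest descent of the KL divergence within a reproducing kernel Hilbert space (RKHS).

Most of its theory concerns the kernel Stein discrepancy (KSD). Korba et al. (2020) and Salim et al. (2022) obtained time-averaged KSD rates for infinitely many particles. Shi & Mackey (2023), Banerjee et al. (2025) and Liu et al. (2026) treated finitely many. Wasserstein bounds are also available for some kernels (Banerjee et al., 2025; Balasubramanian et al., 2026). None of these criteria controls the KL divergence, since a density can be weakly close to the target while oscillating or concentrating at small scales.

Much less is known about the KL divergence itself. Carrillo et al. (2024) proved exponential convergence in continuous time for non-smooth kernels reweighted by the target. Chizat et al. (2026) proved polynomial rates for smoother kernels, in continuous time on the torus, when the initial divergence is small. Global rates also hold if Langevin noise is added (see Banerjee & Kim, 2026). For the unmodified discrete-time algorithm, Fujisawa & Futami (2025, Theorem 1) stated a global sub-linear rate. They assume infinitely many particles, decaying step sizes, and time-uniform bounds on the eigenvalues of the kernel operator. They name the eigenvalue assumption and the finite-particle case as open problems.

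This paper settles both problems in dimension one for two standard kernels. The key idea is to follow a quantity, the *cross-ratio distortion*, that is additive along the iterations. It expresses the density at a point through the masses of nearby intervals, which the KSD controls. The remaining error is bounded by the decrease of the KL divergence.

With this approach, we obtain a global polynomial rate for the last iterate, with a constant step size and with finitely or infinitely many particles. To our knowledge, it is the first such rate for a fixed smooth bounded kernel that needs no assumption on the trajectory. We also show that the bound stated by Fujisawa & Futami (2025) cannot hold in its original form. Our upper bounds do not cover general targets in higher dimension or the pure RBF kernel.

## 2 Preliminaries

We work on $\mathbb R$, except in Proposition 1, and identify an absolutely continuous measure with its density. Throughout, $\nu\in\{3/2,5/2\}$ and $s=\nu+1/2\in\{2,3\}$. We write $\|w\|_{H^s(U)}^2=\sum_{j\le s}\int_U|w^{(j)}|^2$ and omit $U$ when $U=\mathbb R$. The difference quotient of $G$ is $G[a,b]=(G(b)-G(a))/(b-a)$.

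The positive constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They depend only on the target, the kernel, the initial density and the moment bound $m_2$ below.

### 2.1 Target distribution and KL divergence

The target is the probability density $\pi=e^{-V}$, with distribution function $\Pi$. With $\varphi(u)=u\log u-u+1\ge0$, we have $\mathrm{KL}(\mu|\pi)=\int\varphi(\mu/\pi)\,d\pi$. The next two assumptions are those of Fujisawa & Futami (2025).

**Assumption 1.** *$V\in C^2(\mathbb R)$ and $|V''|\le L$.*

**Assumption 2.** *$\pi$ satisfies the log-Sobolev inequality $\mathrm{KL}(\mu|\pi)\le C_{\rm LS}^{-1}\int|(\log\frac\mu\pi)'|^2d\mu$.*

Assumption 2 implies Talagrand's inequality $W_2^2(\mu,\pi)\lesssim\mathrm{KL}(\mu|\pi)$ (Otto & Villani, 2000).

### 2.2 Stein variational gradient descent

Let $k$ be a kernel with RKHS $\mathcal H$, and let $Aw=w'-V'w$ be the Stein operator. The velocity generated by $\mu$ is

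$$v[\mu](x)=\int\big(\partial_yk(x,y)-k(x,y)V'(y)\big)d\mu(y),\qquad \langle v[\mu],w\rangle_{\mathcal H}=\int Aw\,d\mu. \tag{1}$$

Its norm in $\mathcal H$ is the KSD of $\mu$.

Fix an initial density $\mu_0$ and a probability measure $\hat\mu_0$ with $\int x^2d\hat\mu_0\le m_2$. Starting from $\Phi_0=\mathrm{id}$, define

$$\hat\mu_t=\Phi_t\#\hat\mu_0,\qquad v_t=v[\hat\mu_t],\qquad \Phi_{t+1}=(\mathrm{id}+\gamma_tv_t)\circ\Phi_t,\qquad \mu_t=\Phi_t\#\mu_0. \tag{2}$$

If $\hat\mu_0=\mu_0$, this is infinite-particle SVGD. If $\hat\mu_0$ is an empirical measure, then $\hat\mu_t$ is the usual finite-particle algorithm. In that case $\mu_t$ is the law of a fresh draw from $\mu_0$ passed through the computed maps, as for the follower particles of Han & Liu (2017).

Let $M_t$ and $\hat M_t$ be the distribution functions of $\mu_t$ and $\hat\mu_t$, and put

$$\Gamma_T=\sum_{t<T}\gamma_t,\qquad \delta=\sup_x|\hat M_0(x)-M_0(x)|.$$

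We call $T$ *admissible* if $\delta(1+\Gamma_T)^4\le1$. With infinitely many particles, every $T$ is admissible.

## 3 Cross-ratio distortion

### 3.1 Distortion of an increasing map

**Definition 1.** *For a nondecreasing function $G$ and distinct points $a,b,x$, set*

$$\beta(G;a,b,x)=\log\frac{G'(x)\,G[a,b]}{G[a,x]\,G[b,x]},$$

*whenever the four factors exist and are positive.*

Each factor is multiplicative under composition, so

$$\beta(G\circ S;a,b,x)=\beta(G;Sa,Sb,Sx)+\beta(S;a,b,x). \tag{3}$$

**Lemma 1.** *Let $\|w\|_{H^s}\le1/2$. Let $U$ be the smallest interval containing $a,b,x$, and let $l=\min(|U|,1)$. Then*

$$|\beta(\mathrm{id}+w;a,b,x)|\lesssim l^{\nu-1}\|w\|_{H^s(U)}.$$

*Proof.* We have $\|w^{(j)}\|_\infty\le1/2$ for $j<s$. If $|U|\ge1$, then $|\beta|\lesssim\sup_U|w'|\lesssim\|w\|_{H^2(U)}$.

Otherwise, let $o\le\min(1,l^{1/2}\|w''\|_{L^2(U)})$ be the oscillation of $w'$ on $U$. Expanding the logarithms around $1+w'(x)$ gives

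$$\beta=\frac{w'(x)+w[a,b]-w[a,x]-w[b,x]}{1+w'(x)}+O(o^2).$$

The numerator is $O(o)$, which settles $s=2$. The numerator also vanishes for every quadratic polynomial. For $s=3$, subtracting a Taylor polynomial therefore bounds it by $Cl^{3/2}\|w'''\|_{L^2(U)}$. In this case $o\le l$, so $o^2\le l^{3/2}\|w''\|_{L^2(U)}$. $\square$

### 3.2 Relation to existing approaches

Cross-ratio distortion is classical in one-dimensional dynamics, where it underlies the real Koebe principle (de Melo & van Strien, 1993, Chapter IV). Our contribution is to combine it with the dissipation of the KL divergence.

Fujisawa & Futami (2025) compare the KSD with the Fisher information at each iteration. Chizat et al. (2026) identify the KSD with a negative Sobolev norm and interpolate it against a higher norm. Controlling that higher norm is what requires their small initial divergence. Lemma 4 below is a real-line counterpart of their identification. In place of the higher norm we use Eq. (3), in which the errors of successive steps add and are never multiplied.

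## 4 Application to Stein variational gradient descent

### 4.1 Polynomial convergence of SVGD in KL divergence

**Assumption 3.** *$k(x,y)=\kappa(x-y)$, where $\hat\kappa(\omega)\asymp(1+\omega^2)^{-s}$ and $|\kappa'(x)|\lesssim\kappa(x)\lesssim e^{-c|x|}$. If $\nu=5/2$, then also $V\in C^3(\mathbb R)$ with $V'''$ bounded.*

The Matérn kernels of order $\nu$ qualify for every bandwidth. The Fourier condition says that $\mathcal H=H^s$ with equivalent norms. The next assumption is needed only for the rate.

**Assumption 4.** *The function $\mu_0$ is absolutely continuous, $\int(\mu_0')^2/\mu_0<\infty$, and $\int|x|^pd\mu_0<\infty$ for some $p>2$.*

**Theorem 1.** *Let Assumptions 1–3 hold and let $\mathrm{KL}(\mu_0|\pi)<\infty$. There is $\gamma_*\in(0,1]$ such that the following statements hold for all step sizes $0<\gamma_t\le\gamma_*$.*

*(a) If $\hat\mu_0=\mu_0$ and $\Gamma_T\to\infty$, then $\mathrm{KL}(\mu_T|\pi)\to0$.*

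*(b) Under Assumption 4, there are $C,c>0$ such that, for every admissible $T$,*

$$\mathrm{KL}(\mu_T|\pi)\le C(1+\Gamma_T)^{-c}. \tag{4}$$

*The constants $\gamma_*,C,c$ depend only on $\pi,k,\mu_0$ and $m_2$.*

With infinitely many particles and a constant step size, Eq. (4) gives $O(T^{-c})$ for all $T$. With finitely many particles it gives the following.

**Corollary 1.** *Let Assumptions 1–4 hold, set $m_2=2\int x^2d\mu_0$, and run SVGD with $N$ particles and a fixed step size $\gamma\le\gamma_*$.*

- *If the particles start at the quantiles $M_0^{-1}((i-\frac12)/N)$ and $T=\lfloor N^{1/4}\rfloor-1$, then $\mathrm{KL}(\mu_T|\pi)=O(N^{-c/4})$.*
- *If they start i.i.d. from $\mu_0$ and $T=\lfloor N^{1/10}\rfloor-1$, then $\mathrm{KL}(\mu_T|\pi)=O(N^{-c/10})$ with probability tending to one.*

*In both cases the particles satisfy $\sup_x|\hat M_T(x)-\Pi(x)|\le\delta+\sqrt{\mathrm{KL}(\mu_T|\pi)/2}$.*

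The polynomial form of Eq. (4) cannot be improved, and the exponent cannot exceed one in general.

**Proposition 1.** *On $\mathbb R^d$, let $\pi=\mathcal N(0,I)$ and $\mu_0=\mathcal N(0,\sigma^2I)$ with $0<\sigma\ne1$. Run infinite-particle SVGD with a bounded kernel and step sizes $\gamma_t\le1$ such that $\Gamma_T\to\infty$ and $\mathrm{KL}(\mu_{t+1}|\pi)\le\mathrm{KL}(\mu_t|\pi)-\frac{\gamma_t}2\|v_t\|_{\mathcal H}^2$. Then, for every $\varepsilon>0$,*

$$\limsup_{T\to\infty}\Gamma_T^{1+\varepsilon}\,\mathrm{KL}(\mu_T|\pi)=\infty.$$

The descent condition holds for smooth bounded kernels and all sufficiently small step sizes (Salim et al., 2022, Theorem 3.2).

The bound of Fujisawa & Futami (2025) is $\prod_{t<T}(1-c_0\gamma_t)\,\mathrm{KL}(\mu_0|\pi)$. It is exponential in $\Gamma_T$, so Proposition 1 rules it out; Appendix A explains why the eigenvalue assumption does not rescue it. Theorem 1 establishes polynomial convergence on the line without that assumption, without decaying steps and without the infinite-particle limit.

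Chizat et al. (2026) cover every dimension and give explicit exponents. Theorem 1, in contrast, allows an arbitrarily large initial divergence, an unbounded domain, discrete time and finitely many particles.

### 4.2 Dyadic decomposition of the dissipation

The proof rests on two lemmas, proved in Appendix C. The first is a version of the usual descent lemma (Korba et al., 2020; Salim et al., 2022). It treats the particle error as an additive bias, in the spirit of the approximate gradient flows of Fujisawa & Futami (2025). Put

$$D_t^2=\|v_t\|_{\mathcal H}^2+\|v[\mu_t]\|_{\mathcal H}^2.$$

**Lemma 2.** *In the setting of Theorem 1, there are $\gamma_*\in(0,1]$ and $C_*$ with the following property. Let $\gamma_t\le\gamma_*$ and $\mathcal E_t=\mathrm{KL}(\mu_t|\pi)+C_*(1+\Gamma_t)^{-1/2}$. For every admissible $t$, we have $\gamma_t\|v_t\|_{H^s}\le1/2$ and*

$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac14\gamma_tD_t^2, \tag{5}$$

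$$|\Phi_t(x)|\le|x|+C\log(2+\Gamma_t). \tag{6}$$

Let $t_n=\min\{t:1+\Gamma_t\ge2^n\}$, and call $\{t_n,\dots,t_{n+1}-1\}$ the $n$-th block. Write $h_n=\mathcal E_{t_n}$ and $\epsilon_n=h_n-h_{n+1}$. The step sizes in block $n$ have sum $\asymp2^n$, and $\sum\gamma_tD_t^2\le4\epsilon_n$ over the block. For $\eta\in(0,1)$, define

$$R_n=\sum_{j\le n}2^{-(n-j)/30}\big(\eta h_j+\eta^{-3}\epsilon_j\big).$$

**Lemma 3.** *In the setting of Theorem 1, if $t_{n+1}$ is admissible, then*

$$h_{n+1}\le C\big(R_n+\sqrt{R_n}\big)+o(1)\qquad(n\to\infty). \tag{7}$$

*Under Assumption 4,*

$$h_{n+1}\le C\big(R_n+2^{-cn}\big). \tag{8}$$

*The constants and the term $o(1)$ do not depend on $\eta$.*

Eq. (8) says that the remaining divergence is bounded by a multiple of the divergence recently dissipated, up to small errors. This forces $h_n$ to decay geometrically.

To prove it, we lay a grid over the bulk of the target, at the finest scale that the KSD resolves after time $2^n$. The KSD controls the masses of the cells, and the distortion controls the density inside them.

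## 5 Limitation & Conclusion

We proved that one-dimensional SVGD with a Matérn kernel converges globally in KL divergence, at a polynomial rate in both the number of iterations and the number of particles.

The result has three limitations. First, the proof uses the ordering of the line. It extends to product targets and initializations with coordinatewise kernels, since the coordinates then decouple, but not to general targets on $\mathbb R^d$. Second, the cancellation in Lemma 1 stops at quadratic polynomials, which excludes smoother kernels such as the pure RBF kernel. Third, the exponent $c$ is problem dependent, and we do not determine its best value.

## A Discussion of the assumptions

Assumption 3 holds for $\kappa(x)=(1+|x|)e^{-|x|}$, for $\kappa(x)=(1+|x|+x^2/3)e^{-|x|}$, and for their rescalings. It also holds for an RBF kernel plus an arbitrarily small positive multiple of either one. The second kernel satisfies Assumptions 3–5 of Fujisawa & Futami (2025). Assumption 4 holds for Gaussian initializations and allows $\mu_0$ to vanish on intervals.

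Assumption 6 of that paper bounds the eigenvalues $\lambda_i(\mu_t)$ of the kernel operator below, uniformly in $t$. It has two possible readings.

- **The bound is also uniform in $i$.** Then it never holds. There are infinitely many eigenvalues, and their sum $\int k(x,x)\,d\mu_t$ is finite.
- **The bound may depend on $i$.** Then it holds in Proposition 1 for a fixed RBF kernel. The iterates stay in the weakly compact set $\{\mu:\mathrm{KL}(\mu|\pi)\le\mathrm{KL}(\mu_0|\pi)\}$. On this set, the operator $\int k(\cdot,x)\otimes k(\cdot,x)\,d\mu(x)$ is norm continuous in $\mu$ and has infinite rank. Each $\lambda_i$ therefore has a positive minimum.

Under the second reading, Proposition 1 with $\gamma_t=\gamma(1+t)^{-2/3}$ and small $\gamma$ is a counterexample to the bound stated there.

## B Preliminary estimates

### B.1 Tails of the target

Put $\ell(x)=1/(1+|x|)$. Assumption 1 gives $|V'|\lesssim1/\ell$. Applying Talagrand's inequality and Assumption 2 to $\mathcal N(x,1)$ gives $x^2\lesssim1+V'(x)^2$. Since $V'$ is continuous and $\pi$ is integrable,

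$$\operatorname{sgn}(x)V'(x)\ge c|x|\qquad\text{for }|x|\ge C. \tag{9}$$

Integrating these bounds yields three facts that we use repeatedly.

- **(T1)** $\pi$ and $\ell$ vary by bounded factors on $[x-C\ell(x),x+C\ell(x)]$.
- **(T2)** $\pi(y)\lesssim\pi(x)e^{-c|y-x|/\ell(x)}$ if $0\le x\le y$ or $y\le x\le0$.
- **(T3)** $\min(\Pi,1-\Pi)\asymp\pi\ell$.

### B.2 Consequences of a small KSD

Let $\mu$ be a density with finite second moment and distribution function $M$. Let $F=M-\Pi$ and $D\ge\|v[\mu]\|_{\mathcal H}$. By Eq. (1),

$$\Big|\int Aw\,d\mu\Big|\lesssim D\|w\|_{H^s}. \tag{10}$$

For an interval $U$, let $\langle F\rangle_U$ be the average of $F$ against a fixed smooth nonnegative bump, rescaled to have support in $U$ and integral one.

**Lemma 4.** *There is an absolutely continuous measure $Y$ with $Y(\mathbb R)\lesssim D^2$ such that, whenever $|U|\le C$,*

$$|\langle F\rangle_U|\lesssim|U|^{1-\nu}\,Y(U)^{1/2}.$$

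*Proof.* Suppose $u\in C^1$ has polynomial growth and $Au=\phi$. Then $u(x)=-\pi(x)^{-1}\int_x^\infty\phi\,d\pi$, and a similar formula holds on the left. Let $\phi^*$ be the Hardy–Littlewood maximal function. By (T2), $|u|\lesssim\ell\phi^*$. Since $\ell(x)/\ell(y)\le1+|y-x|$, also $|u|\lesssim(\ell\phi)^*$. Using $u'=\phi+V'u$ and the $L^2$ maximal inequality,

$$\|u\|_2\lesssim\|\ell\phi\|_2,\qquad\|u'\|_2\lesssim\|\phi\|_2. \tag{11}$$

Given $g\in C_c^\infty$, let $G(x)=\int_0^xg$ and $\bar G=\int G\,d\pi$. The function $w(x)=\pi(x)^{-1}\int_{-\infty}^x(G-\bar G)\,d\pi$ is bounded and solves $Aw=G-\bar G$. Hardy's inequality gives $\|\ell(G-\bar G)\|_2\lesssim\|g\|_2$, so $\|w\|_2\lesssim\|g\|_2$. Differentiating,

$$Aw'=g+V''w,\qquad Aw''=g'+2V''w'+V'''w,$$

where the second identity is used only for $s=3$. Eq. (11) now gives $\|w\|_{H^s}\lesssim\|g\|_{H^{s-2}}$.

Since $\int Aw\,d\mu=-\int gF$, Eq. (10) gives $\|F\|_{H^{2-s}}\lesssim D$. Hence $F=f_0+f_1'$ with $\|f_0\|_2+\|f_1\|_2\lesssim D$, where $f_1=0$ if $s=2$. Take $dY=(f_0^2+f_1^2)\,dx$ and apply the Cauchy–Schwarz inequality. $\square$

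When $0<M(x)<1$, call $z(x)=\Pi^{-1}(M(x))$ the *destination* of $x$. The map $z$ is continuous and nondecreasing, and it pushes $\mu$ to $\pi$. Define

$$\varrho(z)=\frac{D}{\pi(z)\ell(z)^\nu}.$$

**Lemma 5.** *Let $z=z(x)$ and $l=\min(|x-z|,1)$. There is a constant $\varrho_*\in(0,1]$ such that*

$$\varrho(z)\le\varrho_*\ \Longrightarrow\ |x-z|\le\ell(z)/10. \tag{12}$$

*In all cases,*

$$l^{\nu-1}\lesssim\ell(z)^{\nu-1}(1+\varrho(z))^{3/4}. \tag{13}$$

*Proof.* Write $\ell=\ell(z)$ and $\varrho=\varrho(z)$. Since $(\nu-1)/(\nu-\frac12)\le3/4$, it suffices to show that either $(l/\ell)^\nu\lesssim\varrho$ or $(l/\ell)^{\nu-1/2}\lesssim\varrho$. By reflection, assume $x>z$. Let $K$ be a large constant.

Suppose first that $z\le0$ or $l\le K\ell$. By (T1) and (T2), $\pi([z,z+l/2])\gtrsim\pi(z)l$. On $[z+l/2,z+l]$ we have $M\le\Pi(z)$, so $F\le-c\pi(z)l$. Lemma 4 gives $\pi(z)l^\nu\lesssim D$, which is the first alternative.

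Suppose now that $z>0$ and $l>K\ell$. Then $z>K-1$, so Eq. (9) holds on $[z,\infty)$. Let $\chi$ be a smooth step from $0$ on $(-\infty,z]$ to $1$ on $[z+l,\infty)$, with $|\chi^{(j)}|\lesssim l^{-j}$. For $w(y)=\chi(y)^2/y$,

$$\|w\|_{H^s}\lesssim\ell\,l^{-\nu}+\ell^{1/2}\lesssim\ell^{1/2}l^{1/2-\nu}.$$

On $[z,\infty)$ we have

$$-Aw\ge c\chi^2-C\chi\ell/l\ge\tfrac c2\chi^2-C(\ell/l)^2.$$

Moreover, $\mu([z+l,\infty))\ge1-\Pi(z)\gtrsim\pi(z)\ell$. Averaging $1-M(z)\le1-\Pi(y)-F(y)$ over $y\in[z-\ell,z]$ gives $\mu([z,\infty))\lesssim\pi(z)\ell(1+\varrho)$. Inserting these bounds in Eq. (10) and dividing by $\pi(z)\ell$,

$$1\lesssim\varrho\,(\ell/l)^{\nu-1/2}+(1+\varrho)(\ell/l)^2.$$

The implicit constant does not depend on $K$. For large $K$, the term $(\ell/l)^2\le K^{-2}$ can be absorbed. As $\nu-\frac12\le2$, the second alternative follows. $\square$

**Lemma 6.** *Let $U_i\subset\{0<M<1\}$ be compact intervals with bounded overlap, and let $I_i=z(U_i)$. Suppose that $U_i\cup I_i$ lies within $C\ell(z_i)$ of a point $z_i$, and that one of $U_i,I_i$ is at least four times as long as the other. Then*

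$$\sum_i\pi(z_i)^2(|U_i|+|I_i|)^{2\nu}\lesssim D^2.$$

*Proof.* Let $P$ be the longer interval and $Q$ the shorter. Some component of $P\setminus Q$ has length at least $3|P|/8$. Let $J$ be its middle third, and assume by symmetry that $J$ lies to the right of $Q$.

If $P=U_i$, then $M(y)\le\Pi(\sup I_i)\le\Pi(y-|P|/8)$ on $J$. If $P=I_i$, then $M(y)\ge\Pi(\sup I_i)\ge\Pi(y+|P|/8)$ on $J$. In both cases $F$ has constant sign on $J$ and $|F|\gtrsim\pi(z_i)|P|$.

Lemma 4 gives $\pi(z_i)^2|P|^{2\nu}\lesssim Y(U_i)+Y(I_i)$. Since $z$ is monotone, the $I_i$ also have bounded overlap almost everywhere, and we can sum over $i$. $\square$

## C Proofs of the results in Section 4

### C.1 Proof of Theorem 1

(a) The sequence $h_n$ is nonincreasing, so $\epsilon_n\to0$ and $\limsup R_n\lesssim\eta$. Eq. (7) gives $\lim h_n\lesssim\sqrt\eta$ for every $\eta\in(0,1)$. Hence $h_n\to0$.

(b) Let $T$ be admissible, and choose $n_*$ with $2^{n_*}\le1+\Gamma_T<2^{n_*+1}$. With $c$ as in Eq. (8), let $1<\zeta\le2^{\min(1/60,\,c/2)}$ and $\Sigma=\sum_{n\le n_*}\zeta^nh_n$. Summation by parts gives

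$$\sum_{n<n_*}\zeta^n\epsilon_n\le h_0+(\zeta-1)\Sigma.$$

Multiply Eq. (8) by $\zeta^{n+1}$ and sum over $n<n_*$. This gives

$$\Sigma\le h_0+C_1\Big(\eta\Sigma+\eta^{-3}\big(h_0+(\zeta-1)\Sigma\big)+1\Big),$$

where $C_1\ge1$ is independent of $\eta$, $\zeta$ and $T$. Choose $\eta=1/(4C_1)$, and then choose $\zeta$ with $\zeta-1\le\eta^4$. The terms in $\Sigma$ on the right total at most $\Sigma/2$, so $\Sigma\le C$. Therefore

$$\mathrm{KL}(\mu_T|\pi)\le h_{n_*}\le C\zeta^{-n_*}\lesssim(1+\Gamma_T)^{-\log_2\zeta}.\qquad\square$$

### C.2 Proof of Lemma 2

For every probability measure $\mu$ with finite first moment and every $x\ge0$, Assumption 3 and Eq. (9) give

$$v[\mu](x)\le\int\kappa(x-y)(C-V'(y))_+\,d\mu(y)\le Ce^{-c_1x}.$$

Indeed, the integrand vanishes for large positive $y$, and $e^{c_1y}(1+|y|)$ is bounded for the remaining $y$. A symmetric bound holds for $x\le0$.

We argue by induction on $t$, with constants independent of $\gamma_*\le1$. Suppose the claims hold before time $t$. The earlier updates are then increasing diffeomorphisms that move each point by at most $1/2$. By the velocity bound, a step of size $\gamma$ increases $\exp(c_1\max(|x|,1))$ by at most $C\gamma$. Summing these increments proves Eq. (6) at time $t$.

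Since $\Phi_t$ is increasing, $\sup|\hat M_t-M_t|=\delta$. By Eq. (6) and Chebyshev's inequality, also $|\hat M_t-M_t|\le q\ell^2$ with $q=C\log^2(2+\Gamma_t)$. Integrate by parts in Eq. (1) and use $\|\ell\,(Aw)'\|_2\lesssim\|w\|_{H^2}$. For admissible $t$, this gives

$$\|v_t-v[\mu_t]\|_{\mathcal H}^2\lesssim\int\ell^{-2}\min(\delta,q\ell^2)^2\,dx\lesssim\delta^{1/2}q^{3/2}\lesssim(1+\Gamma_t)^{-3/2}. \tag{14}$$

We can therefore fix $C_*$ so that

$$\tfrac{\gamma_t}2\|v_t-v[\mu_t]\|_{\mathcal H}^2\le C_*\big((1+\Gamma_t)^{-1/2}-(1+\Gamma_{t+1})^{-1/2}\big).$$

By induction, $\mathrm{KL}(\mu_t|\pi)\le\mathcal E_0$. Talagrand's inequality then bounds the first moment of $\mu_t$, and hence $\|v[\mu_t]\|_{\mathcal H}$. Together with Eq. (14), this gives $D_t\le D_*$ for a constant $D_*$.

Let $B$ satisfy $\|\cdot\|_{H^s}\le B\|\cdot\|_{\mathcal H}$, and set

$$\gamma_*=\min\Big\{1,\ \frac1{2BD_*},\ \frac1{2B^2(2+L)}\Big\}.$$

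Then $\gamma_t\|v_t\|_{H^s}\le1/2$. Changing variables and using $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$,

$$\begin{aligned}\mathrm{KL}(\mu_{t+1}|\pi)-\mathrm{KL}(\mu_t|\pi)&=\int\big(V(x+\gamma_tv_t)-V(x)-\log(1+\gamma_tv_t')\big)d\mu_t\\&\le-\gamma_t\langle v[\mu_t],v_t\rangle_{\mathcal H}+\tfrac{\gamma_t}4\|v_t\|_{\mathcal H}^2\\&\le-\tfrac{\gamma_t}4D_t^2+\tfrac{\gamma_t}2\|v_t-v[\mu_t]\|_{\mathcal H}^2.\end{aligned}$$

This proves Eq. (5) and completes the induction. $\square$

### C.3 Proof of Lemma 3

Since $h_n\le h_0$, we may assume that $n$ is large. Put $\lambda=2^{-n}$ and choose $T$ in block $n$ with $D_T^2\lesssim\lambda\epsilon_n$. Then $h_{n+1}\le\mathrm{KL}(\mu_T|\pi)+C\lambda^{1/2}$, so it suffices to bound $\mathrm{KL}(\mu_T|\pi)$. Write

$$f=\mu_T/\pi,\qquad F=M_T-\Pi,\qquad\Delta=\max(D_T,\lambda^{5/8})\lesssim\lambda^{1/2}.$$

Let $z$ be the destination map of $\mu_T$, and let $\varrho_t=D_t/(\pi\ell^\nu)$. For a point $x$ at time $T$, let $x_t=\Phi_t(\Phi_T^{-1}(x))$ be its position at time $t$. The maps are increasing, so $x_t$ has destination $z(x)$ under $\mu_t$.

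We also use

$$\tau(u)=\sup_{\mu_0(E)\le u}\int_E(1+x^2+\log^+\mu_0)\,d\mu_0.$$

Because $\mathrm{KL}(\mu_0|\pi)<\infty$, the integrand is $\mu_0$-integrable, and $\tau(u)\to0$ as $u\to0$.

**Step 1: The grid.** By Eq. (9), the set $\{\pi\ell^\nu\ge\Delta/\varrho_*\}$ is an interval $[Z_-,Z_+]$, with $\pm Z_\pm\to\infty$ and $|Z_\pm|\lesssim\sqrt n$. Choose $x_\pm$ with $z(x_\pm)=Z_\pm$. On $[x_-,x_+]$, Eq. (12) and (T1) give

$$|x-z(x)|\le\ell(z(x))/10,\qquad\pi(x)\gtrsim\Delta,\qquad|F(x)|\asymp\pi(x)|x-z(x)|.$$

Define the mesh size $r(x)=(\lambda/\pi(x))^{1/(2\nu-1)}$. On this interval $r\lesssim\lambda^{3/32}$, and so $r/\ell\lesssim\lambda^{1/12}$. Cut $[x_-,x_+]$ into consecutive cells $W_i$ whose lengths $r_i$ are comparable to $r$ on $W_i$. From now on, $i$ ranges over all cells except the first and the last.

Put $U_i=W_{i-1}\cup W_i\cup W_{i+1}$ and $I_i=z(U_i)$. Let $\pi_i$ and $\ell_i$ be the values of $\pi$ and $\ell$ at some point of $I_i$. Define

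$$g_i=|I_i|+r_i,\qquad\alpha_i=\frac{\sup_{U_i}|F|}{\pi_ir_i}.$$

Then $\sum_i\pi_ir_i\lesssim1$ and

$$\pi_ir_i^{2\nu-1}\asymp\lambda,\qquad g_i\lesssim\min\{\ell_i,\,r_i(1+\alpha_i)\},\qquad\mu_T(U_i)=\pi(I_i)\lesssim\pi_ig_i. \tag{15}$$

Call a cell *heavy* if $|I_i|\ge4|U_i|$, and *light* otherwise. A light cell has $g_i\asymp r_i$. Lemma 6 and Eq. (15) give

$$\sum_{\rm heavy}\pi_i^2g_i^{2\nu}\lesssim\Delta^2,\qquad\pi_i^2g_i^{2\nu}\asymp\lambda\pi_ir_i\lesssim\lambda^{5/4}\ \text{ for light cells}. \tag{16}$$

Since $\pi$ is bounded, every cell therefore satisfies

$$\pi_ig_i^\nu\lesssim\Delta,\qquad\mu_T(U_i)\lesssim\Delta^{1/\nu}\lesssim\lambda^{1/5}. \tag{17}$$

**Step 2: The error visible on the grid.** Let $x\in U_i$ and $u=\eta r_i$. Since $F'\ge-(1-f)_+\pi$,

$$\langle F\rangle_{[x-u,x]}-\int_{x-u}^x(1-f)_+\,d\pi\ \le\ F(x)\ \le\ \langle F\rangle_{[x,x+u]}+\int_x^{x+u}(1-f)_+\,d\pi.$$

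Let $\tilde U_i$ be the $r_i$-neighborhood of $U_i$. These sets have bounded overlap. Lemma 4 and the inequality $(1-f)_+^2\le2\varphi(f)$ give

$$\sup_{U_i}F^2\lesssim(\eta r_i)^{2-2\nu}Y(\tilde U_i)+\eta\pi_ir_i\int_{\tilde U_i}\varphi(f)\,d\pi.$$

Dividing by $\pi_ir_i$ and summing,

$$\sum_i\pi_ir_i\alpha_i^2\lesssim\eta^{-3}D_T^2/\lambda+\eta h_n\lesssim R_n. \tag{18}$$

**Step 3: The accumulated distortion.** Let $U_{i,t}$ be the position of $U_i$ at time $t$. Put

$$l_{i,t}=\min(|U_{i,t}|,1),\qquad y_{i,t}=\|v_t\|_{H^s(U_{i,t})},\qquad\beta_i=\sum_{t<T}\gamma_t\,l_{i,t}^{\nu-1}y_{i,t}.$$

The intervals keep their order, so $\sum_iy_{i,t}^2\lesssim D_t^2$. With $\Psi(u)=\min(u,u^2)$, we claim that

$$\sum_i\pi_ig_i\Psi(\beta_i)\lesssim R_n+\lambda^{1/4}. \tag{19}$$

We first record a summation bound. Let $G_t^2=\Delta^2+\lambda\mathcal E_t$. For $1/8\le\theta\le1$,

$$\sum_{t<T}\gamma_tG_t^\theta D_t^{2-\theta}\lesssim R_n+\lambda^{1/4}. \tag{20}$$

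To prove it, use $G^\theta D^{2-\theta}\le\omega G^2+\omega^{-\theta/(2-\theta)}D^2$, with $\omega=\eta2^{(n-j)/2}$ in block $j$. That block contributes at most a constant times

$$\eta2^{-(n-j)/2}(\Delta^2/\lambda+h_j)+\eta^{-1}2^{-(n-j)/30}\epsilon_j.$$

Since $\Delta^2/\lambda\lesssim\epsilon_n+\lambda^{1/4}$, Eq. (20) follows.

Fix a large constant $K\ge4$, and divide the pairs $(i,t)$ into three types.

- **Type I:** $|U_{i,t}|\le Kg_i$.
- **Type II:** not of type I, and $\varrho_t\le\varrho_*$ on $I_i$.
- **Type III:** all remaining pairs.

We have $\Psi(u+u')\le4u^2+2u'$. We apply the quadratic bound to the type I terms of light cells, and the linear bound to all other terms.

*Type I, light cells.* By Eq. (15) and Minkowski's inequality, their contribution is at most a constant times

$$\lambda\sum_i\Big(\sum_{t<T}\gamma_ty_{i,t}\Big)^2\lesssim\lambda\Big(\sum_{t<T}\gamma_tD_t\Big)^2\lesssim\Big(\sum_{j\le n}2^{-(n-j)/2}\sqrt{\epsilon_j}\Big)^2\lesssim R_n.$$

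For each remaining group of cells at a fixed time $t$, the Cauchy–Schwarz inequality gives

$$\sum_i\pi_ig_il_{i,t}^{\nu-1}y_{i,t}\lesssim D_tX_t,\qquad X_t^2=\sum_i\pi_i^2g_i^2l_{i,t}^{2\nu-2},$$

where both sums run over the group. By Eq. (20), it suffices to show $X_t\lesssim G_t^\theta D_t^{1-\theta}$ for some $\theta\in[1/8,1]$.

*Type I, heavy cells.* Eq. (16) gives $X_t\lesssim\Delta$, so $\theta=1$ works.

*Type II.* By Eq. (12), $U_{i,t}$ lies within $C\ell_i$ of $I_i$. Lemma 6 at time $t$ gives $\sum\pi_i^2l_{i,t}^{2\nu}\lesssim D_t^2$. For large $K$, we also have

$$\pi(U_{i,t})\ge cK\pi_ig_i\ge2\mu_t(U_{i,t}).$$

Jensen's inequality then gives $\int_{U_{i,t}}\varphi(\mu_t/\pi)\,d\pi\gtrsim\pi_ir_i$. Hence $\sum\pi_ir_i\lesssim\mathcal E_t$ over this group, and Eq. (16) yields $\sum\pi_i^2g_i^{2\nu}\lesssim G_t^2$. By Hölder's inequality,

$$X_t^2\le\Big(\sum\pi_i^2g_i^{2\nu}\Big)^{1/\nu}\Big(\sum\pi_i^2l_{i,t}^{2\nu}\Big)^{1-1/\nu}\lesssim G_t^{2/\nu}D_t^{2-2/\nu}.$$

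So $\theta=1/\nu$ works.

*Type III.* Here $\varrho_{i,t}:=D_t/(\pi_i\ell_i^\nu)\gtrsim1$. Applying Eq. (13) to the endpoints of $U_{i,t}$ gives $l_{i,t}^{\nu-1}\lesssim\ell_i^{\nu-1}\varrho_{i,t}^{3/4}$. By Eqs. (15) and (17),

$$(g_i/\ell_i)^4\lesssim(g_i/\ell_i)^\nu\lesssim\varrho_{i,t}\Delta/D_t.$$

Therefore

$$X_t^2\lesssim D_t^2\sum_i(g_i/\ell_i)^2\varrho_{i,t}^{-1/2}\lesssim\Delta^{1/4}D_t^{7/4}\sum_i(g_i/\ell_i)\varrho_{i,t}^{-1/4}.$$

Recall that $g_i=|I_i|+|W_i|$ and that both families have bounded overlap. By (T1), the last sum is at most

$$C\int_{\{\varrho_t\ge c\}}\varrho_t(y)^{-1/4}\frac{dy}{\ell(y)}.$$

This integral is bounded. Indeed, let $y_0$ be the smallest nonnegative point with $\varrho_t\ge c$. For $y\ge y_0$, (T2) gives $\varrho_t(y)\gtrsim e^{c(y-y_0)/\ell(y_0)}$, while $1/\ell(y)=1/\ell(y_0)+y-y_0$. The negative half-line is symmetric. So $\theta=1/8$ works, and Eq. (19) is proved.

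**Step 4: The tails.** We treat the right tail; the left is symmetric. Write $Z=Z_+$ and $\ell_Z=\ell(Z)$, and set

$$O=\{x:M_T(x)\ge\Pi(Z-\ell_Z/2)\}.$$

Choose $a$ and $b$ with destinations $Z-2\ell_Z$ and $Z-\ell_Z$. By Eq. (12), a point with destination in $[Z-2\ell_Z,Z]$ lies within $\ell_Z/8$ of it. Consequently, $O$ contains the last cell and everything to its right. Also $b-a\le2\ell_Z$, and $x-b\ge\ell_Z/4$ on $O$.

Put $m=\pi(Z)\ell_Z$. Then $\lambda^{5/8}\le m\lesssim n\lambda^{1/2}$, and

$$\mu_T(O)\asymp\mu_T([a,b])\asymp m,\qquad\pi(O)\lesssim m.$$

For $x\in O$, let $\beta(x)=\beta(\Phi_T;a_0,b_0,x_0)$. Definition 1 gives

$$-\log\Phi_T'(x_0)\le|\beta(x)|+\log\frac{2\ell_Z}{b_0-a_0}+2\log\frac{4(x_0-a_0)}{\ell_Z}.$$

Here $a_0\ge-C$, because $M_0(a_0)\ge1/2$. By Eq. (6), $V(x)\lesssim x_0^2+n^2$. Since $\log f(x)=\log\mu_0(x_0)-\log\Phi_T'(x_0)+V(x)$,

$$\log^+f(x)\le|\beta(x)|+\log^+\mu_0(x_0)+\log^+\frac1{b_0-a_0}+C(x_0^2+n^2).$$

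With $m'=\mu_0([a_0,b_0])\asymp m$, Jensen's inequality gives $m'\log\frac{m'}{b_0-a_0}\le\tau(m')$. The last three terms above therefore have $\mu_T$-integral over $O$ at most $C\tau(\lambda^{1/3})+C\lambda^{1/3}$.

It remains to integrate $|\beta|$. For $z=z(x)$, Eq. (13) and (T2) give

$$\min(x_t-a_t,1)^{\nu-1}\lesssim(z-Z+2\ell_Z)^{\nu-1}+\ell_Z^{\nu-1}\varrho_t(z)^{3/4}.$$

Integrate against $\pi(dz)$ over $z\ge Z-\ell_Z/2$, using (T2) and $\pi(Z)\ell_Z^\nu\asymp\Delta$. The result is at most $C(\Delta+\Delta^{1/4}D_t^{3/4})$. By Eq. (3) and Lemma 1,

$$\int_O|\beta|\,d\mu_T\lesssim\sum_{t<T}\gamma_t\big(\Delta D_t+\Delta^{1/4}D_t^{7/4}\big).$$

Eq. (20) now yields

$$\pi(O)+\int_O\log^+f\,d\mu_T\lesssim R_n+\lambda^{1/4}+\tau(\lambda^{1/3}). \tag{21}$$

The left side also bounds $\int_O\varphi(f)\,d\pi$, because $\varphi(u)\le1+u\log^+u$.

**Step 5: The initial distortion.** For $x\in W_i$, now write $U_i=[a,b]$ and define $\xi(x)=\beta(M_0;a_0,b_0,x_0)$. This is defined $\mu_T$-almost everywhere. We claim that, for every measurable $E\subset\bigcup_iW_i$,

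$$\int_E\xi^+d\mu_T\le\tau(\mu_T(E))+C\mu_T(E)^{1/2}. \tag{22}$$

Let $Q=1/\min(M_0[a_0,x_0],M_0[b_0,x_0])$. The quotient $M_0[a_0,b_0]$ is a convex combination of these two quotients, so $\xi\le\log\mu_0(x_0)+\log Q$.

Put $m_i=\mu_T(W_i)$ and $u=\mu_T(W_i\cap(-\infty,x])$. Then $Q\le|U_{i,0}|/\min(u,m_i-u)$, which gives

$$\int_{W_i}Q^{1/2}d\mu_T\lesssim(|U_{i,0}|\,m_i)^{1/2}.$$

By (T3), $\min(M_T,1-M_T)\asymp p_i:=\pi_i\ell_i$ on $U_i$. Hence

$$\sum_i|U_{i,0}|\,p_i^{3/4}\lesssim\int\min(M_0,1-M_0)^{3/4}dx,\qquad\sum_im_ip_i^{-3/4}\lesssim\int_0^1\min(u,1-u)^{-3/4}du.$$

Both integrals are finite, the first by Chebyshev's inequality. The Cauchy–Schwarz inequality gives $\sum_i\int_{W_i}Q^{1/2}d\mu_T\le C$. Since $\log^+Q\le4Q^{1/4}$, Eq. (22) follows.

**Step 6: Conclusion.** Apply Eq. (3) to $M_0=M_T\circ\Phi_T$. For $x\in W_i$,

$$\log f(x)=\log\frac{M_T[a,x]\,M_T[b,x]}{\pi(x)\,M_T[a,b]}+\xi(x)-\beta(\Phi_T;a_0,b_0,x_0).$$

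The last term is $O(\beta_i)$ by Eq. (3) and Lemma 1. The points $a,x,b$ are at least $cr_i$ apart, so each of the three difference quotients equals $\pi(x)(1+O(\alpha_i+\lambda^{1/12}))$. Moreover, $M_T[a,b]$ is at least the smaller of the other two. Thus, for a small constant $\alpha_*$,

$$\log f\le C(\alpha_i+\beta_i+\lambda^{1/12})+\xi, \tag{23}$$

$$|\log f|\le C(\alpha_i+\beta_i+\lambda^{1/12})+|\xi|\qquad\text{if }\alpha_i\le\alpha_*. \tag{24}$$

Put $s_i=\pi_ir_i\alpha_i^2+\pi_ig_i\Psi(\beta_i)$ and $S=\sum_is_i$. Eqs. (18) and (19) give $S\lesssim R_n+\lambda^{1/4}$.

*Proof of Eq. (7).* By Eq. (15) and the Cauchy–Schwarz inequality, $\sum_im_i(\alpha_i+\beta_i)\lesssim S+\sqrt S$.

For $\mu_0$-almost every $x_0$, the derivative $M_0'(x_0)=\mu_0(x_0)$ exists and is positive. By Eq. (17), the mass of $[a_0,b_0]$ tends to zero as $n\to\infty$. This forces $a_0,b_0\to x_0$, and hence $\xi(\Phi_T(x_0))\to0$; we set $\xi=0$ outside the cells. Eq. (22) gives uniform integrability, so $\int\xi^+d\mu_T\to0$.

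Since $\mathrm{KL}(\mu_T|\pi)\le\int\log^+f\,d\mu_T$, Eqs. (21) and (23) prove Eq. (7).

*Proof of Eq. (8).* Under Assumption 4, the Cauchy–Schwarz inequality gives

$$|\mu_0(x)-\mu_0(y)|\lesssim\mu_0([x,y])^{1/2}.$$

Thus $\mu_0$ is bounded, $\tau(u)\lesssim u^{1-2/p}$, and the oscillation of $\mu_0$ on $U_{i,0}$ is $O(\lambda^{1/10})$.

Call a cell *regular* if $\mu_0\ge\lambda^{1/20}$ on $U_{i,0}$. On a regular cell, $\xi$ is defined everywhere and $|\xi|\lesssim\lambda^{1/20}$. Every other cell starts inside $\{\mu_0\le C\lambda^{1/20}\}$. Since

$$\mu_0(\{\mu_0\le u\})\le\inf_{R>0}(2Ru+CR^{-2})\lesssim u^{2/3},$$

the irregular cells have total mass $O(\lambda^{1/30})$. Eq. (22) then gives $\int\xi^+d\mu_T\lesssim\lambda^c$.

Let $H_i=\int_{W_i}\varphi(f)\,d\pi$. By Eqs. (15) and (23), every cell satisfies

$$H_i\lesssim\pi_ir_i(1+\alpha_i^2)+\pi_ig_i\beta_i+\int_{W_i}\xi^+d\mu_T\lesssim\pi_ir_i+s_i+\int_{W_i}\xi^+d\mu_T.$$

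We remove the term $\pi_ir_i$ in three cases.

- If $\alpha_i>\alpha_*$ or $\beta_i>1$, then $\pi_ir_i\lesssim s_i$.
- If $\alpha_i\le\alpha_*$ and the cell is irregular, then $\pi_ir_i\lesssim m_i$. These terms sum to $O(\lambda^{1/30})$.
- In the remaining case, Eq. (24) bounds $|\log f|$ on all of $W_i$. Hence $\varphi(f)\lesssim(\log f)^2$ there, and $H_i\lesssim s_i+\lambda^{1/10}\pi_ir_i$.

Summing over the cells and adding Eq. (21) for both tails gives $\mathrm{KL}(\mu_T|\pi)\lesssim R_n+\lambda^c$. This proves Eq. (8). $\square$

### C.4 Proof of Corollary 1

For the quantile initialization, $\delta=1/(2N)$. On one half of each quantile bin, $|M_0^{-1}|$ is at least its value at the midpoint. Hence $\int x^2d\hat\mu_0\le m_2$.

For the i.i.d. initialization, $\delta\le N^{-2/5}$ and $\int x^2d\hat\mu_0\le m_2$ with probability tending to one. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\delta>u)\le2e^{-2Nu^2}$ and the law of large numbers.

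In both cases the stated $T$ is admissible, so Eq. (4) applies. The last claim follows from $\sup|\hat M_T-M_T|=\delta$ and Pinsker's inequality. $\square$

### C.5 Proof of Proposition 1

Suppose that $\mathrm{KL}(\mu_T|\pi)=O(\Gamma_T^{-1-\varepsilon})$. The descent condition and the Cauchy–Schwarz inequality give

$$\sum_{t_n\le t<t_{n+1}}\gamma_t\|v_t\|_{\mathcal H}\le C\big(2^n\,\mathrm{KL}(\mu_{t_n}|\pi)\big)^{1/2}=O(2^{-n\varepsilon/2}).$$

These bounds are summable. Since the kernel is bounded, there is $R<\infty$ with $|\Phi_T(x)-x|\le R$ for all $x$ and $T$.

By Pinsker's inequality, $\mu_T\to\pi$ in total variation. The first coordinate $x^{(1)}$ therefore satisfies

$$\mu_0(x^{(1)}>u+R)\le\pi(x^{(1)}>u)\le\mu_0(x^{(1)}>u-R)\qquad\text{for all }u.$$

For Gaussians with different variances, one of these inequalities fails when $u$ is large. $\square$
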